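\documentclass[12pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\oF}{\overline{F}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title[Ruin under tempered Pareto-type claims]{Ruin under tempered Pareto-type claims: from one large claim to Cram\'er--Lundberg}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Pareto-type claim distribution that is tempered by a Weibull factor at a high level $T$ is heavy-tailed over a long range and may be light-tailed beyond it. Ruin theory then offers two incompatible approximations. We determine the exact asymptotics of the ruin probability as $T\to\infty$, uniformly over all large values of the initial capital. For Weibull shape $\tau\le1$ the single-claim formula of Embrechts and Veraverbeke holds throughout. For $\tau>1$ it breaks down at an explicit multiple of $T(\log T)^{1/\tau}$, after which ruin is caused by two, three and more claims of equal size. This cascade ends in oscillations around the Cram\'er--Lundberg approximation, given by a Jacobi theta function. That approximation takes over exactly when the capital is of larger order than $T(\log T)^{1+1/\tau}$. For capped or truncated claims the threshold is $T(\log T)^2$. For $\tau>1$ we also cover safety loadings that vanish at any speed and, for claims of finite variance, find a sharp critical loading below which Lundberg's bound is asymptotically exact for every capital.
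\end{abstract}
\maketitle

\section{Introduction}
Large insurance claims $Y$ are commonly described by Pareto-type distributions,
\begin{equation}\label{pa}
\oF(x)=\Prob(Y>x)=x^{-\alpha}\ell(x),
\end{equation}
where $\ell$ is slowly varying. Because the very largest claims often fall short of such a power law, several authors have modified its far end. Beirlant et al.\ \cite{BFG} used truncation, Meerschaert et al.\ \cite{MRS} an exponential factor and Raschke \cite{Ra} a Weibull factor. Albrecher et al.\ \cite{AAB} introduced the model
\begin{equation}\label{temp}
\Prob(X>x)=x^{-\alpha}\ell(x)e^{-(\beta x)^\tau},
\end{equation}
studied its estimation when the tempering level $T=1/\beta$ tends to infinity, and fitted it to fire and liability data. Their reason for modelling the tempering is its effect on risk measures, which they quantify for a single claim.

The capital of an insurer, however, has to withstand the accumulation of claims. The classical measure of this risk is the ruin probability $\psi(u)$ at initial capital $u$, for which there are two basic results (see \cite{AA}). For heavy tails, ruin comes from one large claim and $\psi$ follows the formula of Embrechts and Veraverbeke \cite{EV}. For light tails, $\psi(u)\sim Ce^{-\gamma u}$ by the Cram\'er--Lundberg theorem. When $\tau>1$, model \eqref{temp} falls under the first result if $T=\infty$ and under the second for every finite $T$. Neither tells us what happens when $T$ and $u$ are both large.

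In fact both approximations can fail at once. Take $\alpha=\tau=2$ and $u=\frac32T\sqrt{\log T}$. The single-claim formula, applied to the tempered distribution, gives $T^{-13/4+o(1)}$, and the Cram\'er--Lundberg approximation gives $T^{-3+o(1)}$. We shall see that $\psi(u)=T^{-25/8+o(1)}$.

Earlier work on this transition concerns mostly claims with a hard upper limit. Asmussen and Pihlsg\aa rd \cite{AP} looked numerically for the threshold between the heavy-tailed and the light-tailed regime of $\psi$, and found the asymptotics of $\gamma$. Janssen and Zwart \cite{JZ} derived explicit bounds and treated ruin when the limit is a fixed fraction of $u$. Finite sums were studied by Chakrabarty \cite{Ch}, Kerriou and M\"orters \cite{KM} and Chong and Borovkov \cite{CB}. The big-jump asymptotics in these papers involve a bounded number of jumps, of the order of the limit. For a fixed Weibull-like law with $\tau>1$, the tail of a fixed convolution power is known from Rootz\'en \cite{Ro} and Balkema et al.\ \cite{BKR}, see also Asmussen et al.\ \cite{AHLT}. The terms of our cascade have the form found there. Schwarzkopf et al.\ \cite{SEM} met weights of the type \eqref{temp} in a zero-range process, and found the scale $T(\log T)^{1/\tau}$ of its condensates by a grand canonical calculation. Finally, Olvera-Cravioto et al.\ \cite{OBG} described the passage from the diffusion approximation to the single-claim formula for untempered claims and a small safety loading.

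In this paper we give the whole transition for model \eqref{temp}, with relative error tending to zero. The number of large claims that cause ruin is unbounded along the way, and their size is not prescribed by the model. The Cram\'er--Lundberg approximation is wrong at first because these claims are so nearly equal that their partial sums stay close to a lattice. The same mechanism determines the threshold sought in \cite{AP}. To our knowledge, neither threshold, nor the oscillations that precede them, has been identified before.

Section \ref{sec2} contains the model and the results for a fixed safety loading. Section \ref{sec3} allows the loading to vanish. Section \ref{sec4} draws the consequences for the classical approximations and for the required capital, and Section \ref{sec5} sums up. All proofs are in the Appendix.

\section{The risk model and its ruin probability}\label{sec2}
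Claims distributed as $X$ arrive according to a Poisson process of rate one, and premiums are received at rate $(1+\eta)\E X$, where $\eta>0$ is the safety loading. Put
\[
h(x)=\frac{\Prob(X>x)}{\eta\,\E X},\qquad H(x)=\int_x^\infty h(z)\,dz .
\]
By the Pollaczek--Khinchine formula \cite{AA}, $\psi(u)=\Prob(M>u)$, where the maximal aggregate loss $M$ is the sum of $N$ independent \emph{ladder heights} with density $\eta h$, and $N$ is independent of them with $\Prob(N=n)=\eta(1+\eta)^{-n-1}$, $n\ge0$. The variable $M$ is also the stationary waiting time in the M/G/1 queue. The Embrechts--Veraverbeke approximation of $\psi(u)$ is $H(u)$. The Cram\'er--Lundberg approximation is $Ce^{-\gamma u}$, where
\begin{equation}\label{CL}
\int_0^\infty(e^{\gamma x}-1)h(x)\,dx=1,\qquad \frac1C=\gamma\int_0^\infty xe^{\gamma x}h(x)\,dx .
\end{equation}
We work under the following assumption.

\medskip\noindent
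$(\mathcal A)$ The distribution of $Y>0$ is fixed and satisfies \eqref{pa} with $\alpha>1$. For large $x$ the function $\ell$ is continuously differentiable, with $x\ell'(x)/\ell(x)=O((\log x)^{-1/2})$.

\medskip\noindent
This covers the Pareto, Burr, Fr\'echet and log-gamma distributions with finite mean. Except in Theorem \ref{cap}, $X$ follows \eqref{temp} with a fixed $\tau>0$. Limits are taken along an \emph{arbitrary} sequence of parameters with $T=1/\beta\to\infty$, so that each statement is uniform over the range that it describes.

Write
\[
V(x)=(x/T)^\tau,\qquad L=-\log H(T),\qquad m=T\Big(\frac{L}{\tau-1}\Big)^{1/\tau},
\]
the last for $\tau>1$ and $L>0$. Here $e^{-L}$ is the expected number of ladder heights above $T$, and $L\sim(\alpha-1)\log T$ if $\eta$ is fixed. A ladder height of size $y>T$ costs about $L+V(y)$ on the logarithmic scale, and $m$ is the size with the lowest cost per unit of loss. For $\tau>1$ and $j\geq1$ let
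\[
A_j(x)=\frac{H(x/j)^j}{\sqrt j}\Big(\frac{2\pi\tau}{\tau-1}V(x/j)\Big)^{(j-1)/2}\quad\text{for }x\ge jT,
\]
and $A_j(x)=0$ for $x<jT$. We also need the theta function
\[
\vartheta(x,v)=\sum_{j\in\mathbb Z}\frac{e^{-(x-j)^2/(2v)}}{\sqrt{2\pi v}}=1+2\sum_{n\ge1}e^{-2\pi^2n^2v}\cos(2\pi nx).
\]
For $v\ge v_0>0$ it is uniformly continuous and bounded away from $0$ and $\infty$, and it tends to $1$ uniformly in $x$ as $v\to\infty$.

\begin{theorem}\label{main}
Assume $(\mathcal A)$, let $\eta$ be fixed, and let $T\to\infty$ and $u\to\infty$.
\begin{itemize}
\item[(a)] \textbf{(One claim)} If $\tau\le1$, then $\psi(u)\sim H(u)$.
\item[(b)] \textbf{(Cascade)} If $\tau>1$ and $u=o(mL)$, then
\[
\psi(u)\sim H(u)+\sum_{j\ge2}A_j(u).
\]
\item[(c)] \textbf{(Oscillation)} If $\tau>1$ and $\liminf u/(mL)>0$, then
\[
\psi(u)\sim Ce^{-\gamma u}\,\vartheta\Big(C\gamma u,\ \frac{C^2\gamma u}{\tau-1}\Big).
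\]
Moreover $\gamma\sim V'(m)$ and $C\gamma\sim1/m$, so that the second argument of $\vartheta$ is equivalent to $u/(\tau mL)$.
\end{itemize}
\end{theorem}

Parts (b) and (c) leave no gap. The correction in (c) is expressed by $\tau$ and the two classical constants alone, and its period is $1/(C\gamma)$. It has the following counterpart for a policy limit or an excess-of-loss retention, and for the truncated model of \cite{BFG}.

\begin{theorem}\label{cap}
Assume $(\mathcal A)$ and let $\eta$ be fixed. Let $X=\min(Y,T)$ and $i=1$, or let $X$ be distributed as $Y$ given $Y\le T$ and $i=2$. If $T\to\infty$ and $\liminf u/(T\log^2T)>0$, then
\[
\psi(u)\sim Ce^{-\gamma u}\,\vartheta(C\gamma u,\ iC^3\gamma u),
\]
where $\gamma T\sim 1/C\sim(\alpha-1)\log T$.
\end{theorem}

The first-order behaviour of $\gamma$ for capped claims goes back to \cite{AP}.

\section{Small safety loadings}\label{sec3}
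When $\eta$ is small, ruin can also result from the slow accumulation of ordinary claims. The scale of this effect is given by
\[
a_u=\int_0^uxh(x)\,dx,\qquad a=a_\infty=\E M=\frac{\E X^2}{2\eta\,\E X}.
\]
A unit of loss costs $1/a$ when it is produced in this way, and $V'(m)$ when it is produced by claims of size $m$. For $\tau>1$ and $L>0$ we write $\omega=aV'(m)$ for the ratio of these costs. Throughout, $\Gamma_j$ is a sum of $j$ independent standard exponential variables.

\begin{theorem}\label{all}
Assume $(\mathcal A)$. Let $T\to\infty$, and let $u\geq0$ and $\eta$ vary arbitrarily, with $\eta$ bounded above.
\begin{itemize}
\item[(a)] Let $H(u)\to0$. If $L\to\infty$ and $V(u)=o(L)$, or if $\tau\le1$ and $a=o(T)$, then
\[
\psi(u)\sim e^{-u/a_u}+H(u).
\]
\end{itemize}
In the remaining parts $\tau>1$.
\begin{itemize}
\item[(b)] If $L\to\infty$, $\limsup\omega\le1$, $\liminf u/m>0$ and $u=o(mL)$, then
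\begin{equation}\label{gam}
\psi(u)\sim e^{-u/a}+\sum_{j\ge1}\E A_j(u-a\Gamma_{j+1}).
\end{equation}
\item[(c)] If $L\to\infty$, $\limsup\omega\le1$ and $\liminf u/(mL)>0$, then, with $b=a/(1-a\gamma)$,
\[
\psi(u)\sim Ce^{-\gamma u}\,\vartheta\Big((1-a\gamma)C\gamma u,\ \frac um\Big(\frac1{\tau L}+\frac{b^2}{m^2}\Big)\Big).
\]
\item[(d)] If $L\to\infty$ and $\liminf\omega>1$, or if $a/T\to\infty$, then $C\to1$ and $\psi(u)\sim e^{-\gamma u}$.
\item[(e)] If $L=O(1)$, $a=O(T)$ and $u/T\to\infty$, then $\psi(u)\sim Ce^{-\gamma u}$.
\end{itemize}
\end{theorem}

Note that $a\gamma<1$ by \eqref{CL}. Part (a) is the tempered counterpart of the approximation in \cite{OBG}.

For $\tau>1$ the list is complete: \emph{every sequence along which $\psi(u)\to0$ has a subsequence that falls under one of} (a)--(e). To see this, note that some ladder height exceeds $u$ with probability $H(u)/(1+H(u))$, so $H(u)\to0$. If $a/T\to\infty$ we are in (d). If $a=O(T)$, then $L$ is bounded below because $a\ge Te^{-L}$. For bounded $L$, the relation $H(u)\to0$ forces $u/T\to\infty$, which is (e). For $L\to\infty$ the limits of $\omega$, $u/m$ and $u/(mL)$ select one of (a)--(d).

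\section{Insurance consequences}\label{sec4}
We first determine where each classical approximation may be used. For $\tau>1$ put $\nu_0=0$ and
\[
\nu_j=\Big(\frac{\tau-1}{j^{1-\tau}-(j+1)^{1-\tau}}\Big)^{1/\tau}\in(j,j+1),\qquad j\ge1 .
\]
For instance, $\nu_j=\sqrt{j(j+1)}$ when $\tau=2$. Assumption $(\mathcal A)$ remains in force.

\begin{corollary}\label{range}
Let $\eta$ be fixed, $\tau>1$ and $u\to\infty$.
\begin{itemize}
\item[(a)] If $\limsup u/m<\nu_1$, then $\psi(u)\sim H(u)$. If $\liminf u/m>\nu_1$, then $\psi(u)/H(u)\to\infty$.
\item[(b)] If $u/m\to\nu\in(\nu_{j-1},\nu_j)$, then $\psi(u)\sim A_j(u)$. Given ruin, with probability tending to one, exactly $j$ ladder heights exceed $T$ and each equals $(1+o(1))u/j$.
\item[(c)] We have $\sup_{x\ge u}|\psi(x)/(Ce^{-\gamma x})-1|\to0$ if and only if
\[
\frac{u}{T(\log T)^{1+1/\tau}}\to\infty .
\]
For the claims of Theorem \ref{cap} the necessary and sufficient condition is $u/(T\log^2T)\to\infty$.
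\end{itemize}
\end{corollary}

Next let $u_\eps$ solve $\psi(u_\eps)=\eps$. This is the required capital, that is, the Value-at-Risk of $M$. Take $\eps=T^{-r(\alpha-1)}$ with a fixed $r>1$, a level at which untempered claims would require a capital of $T^{r+o(1)}$.

\begin{corollary}\label{capital}
For fixed $\eta$ and every $\tau>0$,
\[
u_\eps\sim TL^{1/\tau}\max_{j\in\mathbb N,\ 1\le j<r}\big(j^{\tau-1}(r-j)\big)^{1/\tau}.
\]
\end{corollary}

The single-claim formula keeps only the term $j=1$. For $\tau>1$ it therefore understates the capital by a factor that is unbounded in $r$, even if the tempered distribution is known exactly. The Cram\'er--Lundberg approximation amounts to maximizing over real $j>0$. Table \ref{tab} compares the three.

\begin{table}[ht]
\centering
\begin{tabular}{lccccc}
\hline
$r$&1.2&2&3&5&9\\\hline
Embrechts--Veraverbeke&0.45&1.00&1.41&2.00&2.83\\
Corollary \ref{capital}&0.45&1.00&1.41&2.45&4.47\\
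Cram\'er--Lundberg&0.60&1.00&1.50&2.50&4.50\\\hline
\end{tabular}
\medskip
\caption{Limiting capital in units of $T\sqrt L$, for $\tau=2$.}\label{tab}
\end{table}

Finally, the influence of the Pareto part disappears abruptly as the loading decreases.

\begin{corollary}\label{crit}
Let $\alpha>2$, $\tau>1$, let $\eta$ be bounded above, and put
\[
\eta_c=\frac{\E Y^2}{2\E Y}\,\frac{\tau}{T}\Big(\frac{(\alpha-2)\log T}{\tau-1}\Big)^{1-1/\tau}.
\]
If $\limsup\eta/\eta_c<1$, then $C\to1$ and $\psi(u)\sim e^{-\gamma u}$ uniformly in $u\ge0$. If $\liminf\eta/\eta_c>1$, then $C\to0$, and neither $e^{-\gamma u}$ nor $Ce^{-\gamma u}$ is uniformly equivalent to $\psi(u)$.
\end{corollary}

\section{Conclusion}\label{sec5}
We have determined the ruin probability for Weibull-tempered Pareto-type claims over the whole range between the two classical approximations. The shape $\tau=1$ is a dividing line. Up to it, and for a fixed loading, the tail of a single claim determines the risk of the portfolio. Above it, tempering makes several large claims more dangerous than one very large claim.

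Two ranges have not been treated: $\tau\le1$ with a loading so small that $a/T$ does not vanish, and capped or truncated claims with $u=o(T\log^2T)$. The results are asymptotic, and their accuracy at moderate $T$ remains to be studied numerically.

\section{Appendix: Proofs}
We pass to subsequences whenever convenient. The letter $\kappa$ denotes a positive constant which may change from line to line, and $\varphi$ is the standard normal density. \emph{Tilting} a distribution by $\theta$ means multiplying it by $e^{\theta x}$ and normalizing; $\E_\theta$ refers to tilted variables. The first two subsections do not use the form of the claim distribution.

\subsection{Small and large ladder heights}
Choose a level $d>0$ with $p=H(d)>0$, and call a ladder height large if it exceeds $d$. Let $h_d=h1_{(d,\infty)}$ and
\[
G_j(x)=\int_x^\infty h_d^{*j}(z)\,dz,\quad \hat h(\theta)=\int_d^\infty e^{\theta x}h(x)\,dx,\quad k(\theta)=\int_0^d(e^{\theta x}-1)h(x)\,dx ,
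\]
with $G_0(x)=A_0(x)=1_{(x<0)}$. The number $J$ of large heights satisfies $\Prob(J=j)=p^j(1+p)^{-j-1}$. A large height $B$ has density $h_d/p$. The sums $R_0,R_1,\dots$ of the small heights before, between and after the large ones are independent copies of a geometric sum $R$. With $U_j=R_0+\dots+R_j$ we get
\begin{equation}\label{dec}
\psi(u)=\sum_{j\ge0}\frac{\E G_j(u-U_j)}{(1+p)^{j+1}},\qquad \E e^{\theta R}=\frac{1+p}{1+p-k(\theta)},\qquad \E R=\frac{a_d}{1+p}.
\end{equation}
Let $1/a'$ be the adjustment coefficient of $R$, so that $k(1/a')=1+p$. Lundberg's change of measure expresses $e^{x/a'}\Prob(R>x)$, for $x\geq0$, as the mean of $e^{-\xi/a'}$, where $\xi\in(0,d]$ is an overshoot. Hence $e^{-(x+d)/a'}\le\Prob(R>x)\le e^{-x/a'}$, and under the quantile coupling
\begin{equation}\label{coup}
a'\Gamma_1-d\le R\le a'\Gamma_1,\qquad\text{so that}\qquad \E R\le a'\le\E R+d .
\end{equation}
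This argument applies to every geometric sum of terms in $(0,d]$, and so also to tilted versions of $R$.

\subsection{A renewal theorem with oscillations}
Call a family of random variables \emph{regular} if their densities, standardized to mean zero and variance one, are all bounded by $\kappa e^{-|z|/\kappa}$ for a single $\kappa$.

\begin{lemma}\label{llt}
Let $Z>0$ run through a regular sequence, with mean $\mu$ and variance $\varsigma^2$. Let $f_j$ be the standardized density of the sum of $j$ independent copies of $Z$, and let $w$ be the renewal density of $Z$.
\begin{itemize}
\item[(i)] We have $f_j(z)\le\kappa/(1+z^2)$, and $\|f_j-\varphi\|_\infty\to0$ as $j\to\infty$, uniformly along the sequence. If $\|f_1-\varphi\|_\infty\to0$ along the sequence, then $\sup_j\|f_j-\varphi\|_\infty\to0$.
\item[(ii)] We have $w\le\kappa/\varsigma$. If $x/\mu\to\infty$ and $v=x\varsigma^2/\mu^3$ is bounded away from zero, then $\mu w(x)=\vartheta(x/\mu,v)+o(1)$.
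\end{itemize}
\end{lemma}

\begin{proof}
(i) We follow the usual proof of the local limit theorem. The characteristic function $\chi$ of $f_1$ satisfies $\chi(t)=1-t^2/2+O(|t|^3)$ and $\int|\chi|^2\le\kappa$. For $|t|\ge\delta$ and any $\phi$, the set of $z\in[-2,2]$ with $\cos(tz-\phi)>1-\eps$ has length $O(\sqrt\eps(1+1/\delta))$. For small $\eps$ its probability is at most $1/4$, while $[-2,2]$ has probability at least $3/4$. Hence $|\chi(t)|\le1-\eps/2$. These bounds are uniform, so Fourier inversion gives the uniform convergence as $j\to\infty$. Since also $f_j\le\kappa\sqrt j$, the $f_j$ are uniformly bounded.

For $j\ge2$ split the centred sum into two nearly equal groups. If the sum equals $x$, one group has modulus at least $|x|/2$. Chebyshev's inequality for this group and the density bound for the other give $f_j(z)\le\kappa/z^2$. For $j=1$ this holds by regularity. The last assertion holds for each fixed $j$, because $f_1\to\varphi$ both uniformly and in $L^1$, and therefore holds uniformly in $j$.

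(ii) Put $n=x/\mu$ and $\rho=\varsigma/\mu$, so that $v=\rho^2n$. As $Z$ is positive with density at most $\kappa/\varsigma$, the ratio $\rho$ is bounded. We have
\[
\mu w(x)=\sum_{j\ge1}\frac1{\rho\sqrt j}f_j\Big(\frac{n-j}{\rho\sqrt j}\Big),
\]
and the $j$th term is at most $\kappa\rho\sqrt j/(\rho^2j+(n-j)^2)$. For $n<1$ the sum is $O(1/\rho)$. For $n\ge1$, the terms with $j\notin[n/2,2n]$ add up to $O(n^{-1/2})$, and each of the others is at most $\kappa\sqrt v/(v+(n-j)^2)$. This proves $\mu w\le\kappa/\rho$.

Now let $n\to\infty$ and $v\ge v_0$. By the same bounds, the terms with $|n-j|>K\sqrt v$ contribute $O(1/K)+o(1)$, and so do the corresponding terms of $\vartheta(n,v)$. There are at most $2K\sqrt v+1$ other terms. For these $j\sim n$, so by (i) they equal $v^{-1/2}\{\varphi((n-j)/\sqrt v)+o(1)\}$, uniformly. Let $K\to\infty$.
\end{proof}

Suppose now that $\gamma$ and $C$ exist. By \eqref{CL},
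\begin{equation}\label{q}
q:=\hat h(\gamma)=1+p-k(\gamma).
\end{equation}
Tilt $R$ and $B$ by $\gamma$. Let $\sigma_B^2$ be the variance of the tilted $B$, and let $\mu$ and $\varsigma^2$ be the mean and variance of the tilted $R+B$. From \eqref{dec} and $k''\le dk'$,
\begin{equation}\label{mom}
\E_\gamma R=\frac{k'(\gamma)}q,\qquad \mu=\frac1{qC\gamma},\qquad 0\le\varsigma^2-\sigma_B^2-(\E_\gamma R)^2\le d\,\E_\gamma R .
\end{equation}

\begin{proposition}\label{theta}
Suppose that the tilted $B$ is regular, $\gamma d=O(1)$ and $1/\gamma=O(\sigma_B)$. If $u/\mu\to\infty$ and $v=u\varsigma^2/\mu^3$ is bounded away from zero, then
\[
\psi(u)\sim Ce^{-\gamma u}\vartheta(u/\mu,v).
\]
\end{proposition}

\begin{proof}
All variables are tilted by $\gamma$. By \eqref{coup} we have $b'\Gamma_1-d\le R\le b'\Gamma_1$ for some $b'\in[\E_\gamma R,\E_\gamma R+d]$. Since $d=O(\sigma_B)$, \eqref{mom} gives $\varsigma\asymp\sigma_B+b'$. Moreover, the density of $R+B-\E_\gamma B$ is at most a constant times the convolution of an exponential density of scale $b'$ with a Laplace density of scale $\kappa\sigma_B$. If $s$ is the larger of these scales, the convolution is at most $2s^{-1}e^{-|x|/(2s)}$. So $R+B$ is regular. Let $w$ be its renewal density.

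Let $S_j$ be the sum of $R_0$ and $j$ independent copies of $R+B$. By \eqref{q}, the $j$th term of \eqref{dec} equals $q^{-1}\E_\gamma[e^{-\gamma S_j};S_j>u]$. Summing and using \eqref{mom},
\[
\frac{\psi(u)}{Ce^{-\gamma u}}=\mu\gamma\,\E_\gamma[e^{-\gamma(R-u)};R>u]+\mu\,\E_\gamma w(u+D),
\]
where $D$ is an independent exponential variable of mean $1/\gamma$ minus $R_0$. By the coupling, the first term is at most $\mu e^{\gamma d}e^{-u/b'}/b'=O(\mu/u)$. We have $\E_\gamma|D|=O(\varsigma)$ and $w\le\kappa/\varsigma$, so the event $D<-u/2$ also contributes $O(\mu/u)$. On its complement, Lemma \ref{llt}(ii) gives
\[
\mu w(u+D)=\vartheta\big((u+D)/\mu,\ v(1+D/u)\big)+o(1)
\]
uniformly. If $v\to\infty$, this and $\vartheta(u/\mu,v)$ both tend to $1$. If $v$ is bounded, then $\varsigma^2/\mu^2=v\mu/u\to0$, so $D/\mu\to0$ in probability, and bounded convergence finishes the proof.
\end{proof}

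The next lemma rests on an overshoot bound in the spirit of Lorden \cite{Lo}.

\begin{lemma}\label{one}
If $C\to1$, then $e^{\gamma u}\psi(u)\to1$ uniformly in $u\ge0$.
\end{lemma}

\begin{proof}
Let $Z$ be a ladder height tilted by $\gamma$, let $W$ be its renewal measure including the atom at zero, and let $\xi$ be the overshoot over $u$ of the renewal process. Then $e^{\gamma u}\psi(u)=\E e^{-\gamma\xi}$ and $C=\E(1-e^{-\gamma Z})/(\gamma\E Z)\leq1$. Fix $\eps>0$, and put $x=\eps/\gamma$ and $\delta=\E[Z;Z>x]/\E Z$. Then $1-C\ge\delta\{1-(1-e^{-\eps})/\eps\}$, so $\delta\to0$. Wald's identity for the steps $\min(Z,z)$ gives $W[0,z]\le2z/\E\min(Z,z)$. Therefore
\[
\Prob(\xi>x)=\E\big[W(u+x-Z,u];Z>x\big]\le\E\big[W[0,Z];Z>x\big]\le\frac{2\delta}{1-\delta}.
\]
Hence $\gamma\xi\to0$ in probability, uniformly in $u$.
\end{proof}

\subsection{Estimates for tempered claims}
Write $h=ge^{-V}$, where $g=\oF/(\eta\E X)$. The function $g$ is nonincreasing, and $g(x)\le\kappa g(2x)$ for all $x>0$. By Karamata's theorem $e^{-L}\asymp Tg(T)\asymp\int_T^\infty g$. In particular $L\le\kappa\log T$, as $\eta$ is bounded. Integrating $h$ from $x$ to $x+x/(1+V(x))$ gives
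\begin{equation}\label{haz}
\frac{h(x)}{H(x)}\le\kappa\,\frac{1+V(x)}x,\qquad x>0 .
\end{equation}
Together with $H(x)\le e^{-V(x)}\int_x^\infty g$, these facts show that
\begin{equation}\label{logH}
\log H(x)\ \text{ and }\ \log(Th(x))\ \text{ both equal }\ -L-V(x)+O(\log(1+V(x))),\quad x\ge T.
\end{equation}

In the rest of this subsection $\tau>1$, $L\to\infty$ and $d=T/L^7$. By \eqref{haz}, $p\le L^\kappa e^{-L}$. For $s\ge0$ put
\[
\theta_s=V'(sm)=\frac{\tau}{\tau-1}\,s^{\tau-1}\frac Lm .
\]

\begin{lemma}\label{lap}
Fix $K\ge1$. For $y\in[m/K,Km]$ put $\theta=V'(y)$ and $\sigma=V''(y)^{-1/2}\asymp m/\sqrt L$. The following hold uniformly in $y$.
\begin{itemize}
\item[(i)] $\hat h(\theta)=\sqrt{2\pi}\,\theta\sigma H(y)e^{\theta y}(1+O(1/L))$. The variable $B$ tilted by $\theta$ is regular, with mean $y+O(m/L)$ and variance $(1+o(1))\sigma^2$.
\item[(ii)] If $1\le j=o(L)$, then $e^{-\theta z}G_j(jy-z)\le\kappa A_j(jy)$ for all real $z$, and $e^{-\theta z}G_j(jy-z)\sim A_j(jy)$ for $z=o(\sigma\sqrt j)$.
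\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $I(t)=t^\tau-1-\tau(t-1)$. For $x=y+\sigma z$ put
\[
\lambda(z)=\frac{e^{\theta x}h_d(x)}{e^{\theta y}h(y)}=\frac{\oF(x)}{\oF(y)}\,e^{-V(y)I(x/y)}1_{(x>d)}.
\]
We have $V(y)I(x/y)\ge\min(z^2,|z|\sqrt L)/\kappa$. The ratio $\oF(x)/\oF(y)$ is bounded for $x\ge y/2$. For $d<x<y/2$, where $|z|\asymp\sqrt L$, it is at most $L^\kappa$. Hence $\lambda(z)\le\kappa e^{-|z|}$.

For $|z|\le L^{1/6}$, assumption $(\mathcal A)$ and $L\le\kappa\log T$ give $\log(\ell(x)/\ell(y))=O(|z|/L)$. Taylor expansion of $\log(x/y)$ and $I(x/y)$ then yields
\[
\lambda(z)=e^{-z^2/2}\Big(1+\frac{c_1z+c_3z^3}{\sqrt L}+O\Big(\frac{1+z^6}L\Big)\Big),
\]
with bounded $c_1,c_3$ that do not depend on $z$. Thus $\int\lambda=\sqrt{2\pi}+O(1/L)$, $\int z\lambda=O(L^{-1/2})$ and $\int z^2\lambda\to\sqrt{2\pi}$. This proves the assertions on $B$, and shows that its standardized density tends uniformly to $\varphi$. It also gives $\hat h(\theta)=\sqrt{2\pi}\sigma h(y)e^{\theta y}(1+O(1/L))$. Finally, $h(y+t/\theta)/h(y)$ is at most $e^{-t}$ for $t\ge0$, and at least $e^{-t}(1-\kappa(t+t^2)/L)$ for $0\le t\le L$. So $\theta H(y)=h(y)(1+O(1/L))$.

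(ii) Let $S$ be the sum of $j$ tilted copies of $B$, and $x=jy-z$. Then
\[
e^{-\theta z}G_j(x)=\hat h(\theta)^je^{-\theta jy}\,\E_\theta[e^{-\theta(S-x)};S>x].
\]
By Lemma \ref{llt}(i) the expectation is at most $\kappa/(\theta\sigma\sqrt j)$. Also $\E_\theta S-jy=O(jm/L)=o(\sigma\sqrt j)$ and $\theta\sigma\to\infty$. So for $z=o(\sigma\sqrt j)$ the expectation is equivalent to $1/(\theta\sigma\sqrt{2\pi j})$. Now insert (i), and use $(1+O(1/L))^j\to1$ and $\theta^2\sigma^2=\tau V(y)/(\tau-1)$.
\end{proof}

For fixed $s\ge0$, Lemma \ref{lap}(i) and \eqref{logH}, or the bound on $p$ if $s=0$, give
\begin{equation}\label{mgf}
\log\hat h(\theta_s)=(s^\tau-1)L+O(\log L).
\end{equation}
Further, for all $j\ge0$ and all real $x$,
\begin{equation}\label{cher}
\max\{G_j(x),A_j(x)\}\le\exp\big\{j\big((s^\tau-1)L+\kappa\log L\big)-\theta_sx\big\}.
\end{equation}
For $G_j$ this is Chernoff's bound. For $A_j$ it follows from \eqref{logH} and
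\[
\sup_{y\ge T}\{\theta_sy-V(y)+\kappa\log(1+V(y))\}\le s^\tau L+O(\log L).
\]
With $s=0$ we see that $G_j$ and $A_j$ are at most $e^{-jL(1-o(1))}$.

Lastly, suppose that $\omega$ is bounded, so that $a=O(m/L)$. For $0\le\theta\le\theta_s$ we have $\theta d=O(L^{-6})$, and $a-a_d\le\kappa Tp=o(d)$. Hence, using \eqref{coup} for the third relation,
\begin{equation}\label{small}
k(\theta)=a\theta+O(L^{-6}),\qquad k'(\theta)=a+O(d),\qquad a'=a+O(d).
\end{equation}

\subsection{Proof of Theorem \ref{all}}\

\medskip\noindent\textbf{Part (a), when $L\to\infty$ and $V(u)=o(L)$.}
Put $\Lambda=-\log H(u)\to\infty$. Then $1+V(u)=o(\Lambda)$, because either $V(u)\le1$ or $\Lambda\ge L$. Here we take $d=u/\Lambda^3$. By \eqref{haz},
\begin{equation}\label{flat}
p=e^{-\Lambda(1+o(1))},\qquad H(u-z)\le H(u)e^{o(\Lambda)z/u}\quad(0\le z\le u/2).
\end{equation}
The terms $j\ge2$ of \eqref{dec} add up to at most $p^2=o(H(u))$.

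Put $t=u/a_u$ and $t'=u/a'$. Since $a_u-a_d\le up$, \eqref{coup} gives $1/t'=(1+O(p))/t+O(\Lambda^{-3})$. If $t\le2\Lambda$, then $t'=t+o(1)$ and $d/a'\to0$, so $\Prob(R>u)\sim e^{-t'}\sim e^{-t}$. If $t>2\Lambda$, these three quantities are all $o(H(u))$.

It remains to show that $\E G_1(u-U_1)=H(u)+o(H(u)+e^{-t'})$. The left side lies between $H(u)$ and $p$, which settles the case $t'\le\Lambda/2$. Let $t'>\Lambda/2$. By \eqref{coup} and \eqref{flat}, the event $U_1\le u/2$ contributes at most $H(u)(1-o(\Lambda)/t')^{-2}\sim H(u)$. Its complement contributes at most
\[
p\,\Prob(\Gamma_2>t'/2)\le\kappa pe^{-t'/3}=o\big(H(u)^{2/3}e^{-t'/3}\big)=o\big(H(u)+e^{-t'}\big).
\]

\medskip\noindent\textbf{Part (a), when $\tau\le1$ and $a=o(T)$.}
Since $a\ge Te^{-L}$, we have $L\to\infty$. By the previous case we may assume $V(u)\ge L/\kappa$, and then $u/T\ge L/\kappa$. Take $d=T/L^7$. Then $a'=o(T)$ and $p\le p_0:=\int_d^\infty g\le L^\kappa e^{-L}$. By \eqref{logH}, $H(u)\ge e^{-\kappa u/T}$. So both $e^{-u/a_u}$ and the term $j=0$ of \eqref{dec} are $o(H(u))$.

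The function $V$ is subadditive, and among $j$ numbers with sum $x$ one is at least $x/j$. Hence, for $x>d$,
\[
h_d^{*j}(x)\le jp_0^{j-1}g(x/j)e^{-V(x)}\le\kappa j^\kappa p_0^{j-1}h(x),
\]
and so $G_j\le\kappa j^\kappa p_0^{j-1}G_1$. Next,
\[
H(u)\le G_1(u-z)\le H(u)e^{\kappa z/T},\qquad z\ge0.
\]
For $z\le u-T$ this follows from \eqref{haz}. For $z>u-T$ use in addition $G_1\le L^\kappa H(T)$ and $L^\kappa\le e^{z/T}$. By \eqref{coup}, $\E e^{\kappa R/T}\to1$. Therefore the term $j=1$ of \eqref{dec} is equivalent to $H(u)$, and the terms $j\ge2$ add up to $O(p_0H(u))$.

\medskip\noindent\textbf{Part (b), when $\omega\to0$.}
From here on $d=T/L^7$ whenever $L\to\infty$. Put $\nu=u/m$. We compare \eqref{dec} term by term with the right side of \eqref{gam}, which is $\sum_{j\ge0}\E A_j(u-a\Gamma_{j+1})$. Let $U$ stand for either $U_j$ or $a\Gamma_{j+1}$. By \eqref{logH},
\begin{equation}\label{bench}
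A_{\lceil\nu\rceil}(u)\ge\lceil\nu\rceil^{-1/2}H(m)^{\lceil\nu\rceil}\ge e^{-c_0\nu L},
\end{equation}
where $c_0$ depends only on $\tau$ and $\liminf\nu$.

By \eqref{cher} with $s=0$, the terms $j>K\nu$ of either series add up to at most $2e^{-K\nu L/2}$. For fixed $s$, \eqref{dec} and \eqref{small} give $\E e^{\theta_sU}\le2^{j+1}$. By \eqref{cher}, each term with $j<\nu/K$ is then at most $2\exp\{\nu L(s^\tau/K-s^{\tau-1})\}$. Choose first $s$ and then $K$ so large that all these terms together are $o(e^{-c_0\nu L})$, and that $\lceil\nu\rceil\le K\nu$.

Now let $\nu/K\le j\le K\nu$, so that $j=o(L)$ and $(1+p)^{j+1}\to1$. Apply Lemma \ref{lap} with $y=u/j$. When $U$ is tilted by $\theta=V'(y)$, its mean is $O(ja)=o(\sigma\sqrt j)$. Lemma \ref{lap}(ii), bounded convergence and \eqref{small} give, uniformly in $j$,
\begin{equation}\label{term}
\E G_j(u-U)=\E e^{\theta U}\,\E_\theta\big[e^{-\theta U}G_j(u-U)\big]\sim\frac{A_j(u)}{(1-aV'(u/j))^{j+1}}
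\end{equation}
for both choices of $U$. By Lemma \ref{lap}(ii) with $z=0$, we also have $G_j(x)\sim A_j(x)$ uniformly for $u/2\le x\le u$. Finally, $\Prob(a\Gamma_{j+1}>u/2)\le2^{j+1}e^{-u/(4a)}$. The sum of these bounds over $j\le K\nu$ is $o(e^{-c_0\nu L})$, since $u/a\asymp\nu L/\omega$. In view of \eqref{bench}, this proves \eqref{gam}.

\medskip\noindent\textbf{Part (b), when $\omega$ is bounded away from zero.}
Now $m/a\asymp L$ and $u/a=o(L^2)$. The terms $j>L$ of either series add up to at most $2e^{-L^2/2}=o(e^{-u/a})$.

For $j\le L$, \eqref{coup} places $\Prob(U_j>z)$ between $\Prob(a'\Gamma_{j+1}>z+(j+1)d)$ and $\Prob(a'\Gamma_{j+1}>z)$. For $0\le z\le u$, both $z/a'$ and $(z+(j+1)d)/a'$ equal $z/a+o(1)$, by \eqref{small} and $d/a=O(L^{-6})$. The hazard rate of $\Gamma_{j+1}$ is at most one. Hence $\Prob(U_j>z)\sim\Prob(a\Gamma_{j+1}>z)$ uniformly in $z\le u$ and $j\le L$. Integrating against $h_d^{*j}$ we obtain
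\[
\psi(u)\sim e^{-u/a}+\sum_{1\le j\le L}\E G_j(\zeta_j),\qquad \zeta_j=u-a\Gamma_{j+1}.
\]

Use \eqref{cher} with $s=0$ and $\Prob(\Gamma_{j+1}>t)\le(1+t)^je^{-t}$ for $t\geq0$. The event $\zeta_j<jm/K$ then contributes to $\E G_j(\zeta_j)$ or $\E A_j(\zeta_j)$ at most
\[
e^{-u/a}\exp\{j(-L+\kappa\log L+m/(Ka))\}.
\]
Next fix $s$ with $\theta_s\ge2/a$. The density of $\zeta_j$ at $x\in(0,u)$ is at most $a^{-1}(u/a)^je^{-(u-x)/a}$. So by \eqref{cher} the event $\zeta_j>Kjm$ contributes at most
\[
e^{-u/a}\exp\{j(s^\tau L-Km/a)\}.
\]
For large $K$ both bounds are below $e^{-u/a-jL/2}$, and their sum over $j\geq1$ is $o(e^{-u/a})$. The remaining event $jm/K\le\zeta_j\le Kjm$ requires $j\le K\nu=o(L)$. On it, $G_j(\zeta_j)\sim A_j(\zeta_j)$ uniformly by Lemma \ref{lap}(ii). This proves \eqref{gam}.

\medskip\noindent\textbf{Part (c).}
The number $\gamma$ is the point where the increasing function $k+\hat h-p$ equals one. By \eqref{mgf} and \eqref{small}, its value at $\theta_s$ is at most $s^{\tau-1}+o(1)$ if $s<1$, and tends to infinity if $s>1$. Hence $\gamma\sim V'(m)$. By Lemma \ref{lap}(i), $B$ tilted by $\gamma$ is regular, with mean $(1+o(1))m$ and $\sigma_B^2\sim m^2/(\tau L)$. Moreover $\gamma d\to0$ and $\gamma\sigma_B\to\infty$. From \eqref{CL}, \eqref{q} and \eqref{small},
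\begin{equation}\label{C}
q=1-a\gamma+O(L^{-6}),\qquad 1/C=a\gamma+O(L^{-6})+(1+o(1))q\gamma m .
\end{equation}
Let $v^*$ be the second argument of $\vartheta$ in the statement.

If $b/m\to\infty$, then $(1-a\gamma)\gamma m=a\gamma m/b\to0$. As $C\le1$, \eqref{C} gives $C\to1$. Since $v^*\to\infty$, the assertion follows from Lemma \ref{one}.

If $b=O(m)$, then $1-a\gamma=1/(1+b\gamma)\ge1/(\kappa L)$, and so $q=(1-a\gamma)(1+O(L^{-5}))$. Now \eqref{mom} and \eqref{small} yield
\[
\E_\gamma R=(1+o(1))b+O(Ld),\qquad \mu\sim m+b,\qquad \varsigma^2\sim m^2/(\tau L)+b^2 .
\]
Thus Proposition \ref{theta} applies, with $v\asymp v^*$. If $v^*\to\infty$, both theta factors tend to one. If $v^*$ is bounded, then $u=O(mL)$ and $b=o(m)$. In that case $v\sim v^*$ and $u/\mu=qC\gamma u=(1-a\gamma)C\gamma u+o(1)$, as required.

\medskip\noindent\textbf{Part (d).}
By Lemma \ref{one} it suffices to prove $C\to1$. For any $z>0$, \eqref{CL} gives
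\[
1\le1/C\le e^{\gamma z}+\gamma\int_z^\infty xe^{\gamma x}h(x)\,dx .
\]
If $L\to\infty$ and $\liminf\omega>1$, then $\gamma<1/a\le\theta_s$ for some fixed $s\in(0,1)$. Take $z=d$. Then $\gamma z\to0$, and the last term is at most $\theta_s\hat h'(\theta_s)=O(L\hat h(\theta_s))$, which tends to zero by \eqref{mgf}. If $a/T\to\infty$, then $\gamma T\to0$. Take $z=KT$. As $\gamma Te^{-L}\le\gamma a<1$, the last term is at most $\kappa\int_K^\infty te^{t-t^\tau}dt$. Let $K\to\infty$.

\medskip\noindent\textbf{Part (e).}
Take $d=T$. From $\gamma<1/a\le e^L/T$ we get $\gamma T=O(1)$. Hence $\int xe^{\gamma x}h(x)\,dx=O(a+T)=O(T)$, and $C\le1$ gives $\gamma T\asymp1$. The tilted variable $B/T$ has a density on $(1,\infty)$ bounded by $\kappa e^{-t}$. So it is regular, and $\sigma_B\asymp T$. Since $q\ge e^{-L}$, \eqref{mom} gives $\mu\asymp T$. Proposition \ref{theta} applies with $v\to\infty$. \qed

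\subsection{Proof of Theorem \ref{main}}
For fixed $\eta$ we have $L\sim(\alpha-1)\log T$ and $H(u)\to0$. There is an $\eps>0$ such that $a_u=O(u^{1-\eps})$, $a=O(T^{1-\eps})$ and, if $\tau>1$, $\omega=O(LT^{-\eps})$.

If $V(u)=o(L)$, then $-\log H(u)=O(\log u)$, so $e^{-u/a_u}=o(H(u))$. For $\tau\le1$ and $V(u)\ge L/\kappa$ the same relation was shown above. Thus Theorem \ref{all}(a) gives part (a). It also gives part (b) for $u=o(m)$. Indeed, $\sum_{j\ge2}A_j(u)$ vanishes for $u<2T$, and otherwise it is at most $e^{-2L(1-o(1))}$, while $H(u)=e^{-L(1+o(1))}$.

For $\liminf u/m>0$, use the proof of Theorem \ref{all}(b) in the case $\omega\to0$. The bounds for $j\notin[\nu/K,K\nu]$ hold also with $U=0$. The denominator in \eqref{term} tends to one, because $L\omega\to0$. This proves (b).

Finally, $a\gamma=O(LT^{-\eps})$, so \eqref{C} gives $C\gamma\sim1/m$ and $C\sim(\tau-1)/(\tau L)$. Also $b^2/m^2=o(1/L)$. Part (c) now follows from Theorem \ref{all}(c). The first argument of $\vartheta$ matters only for $u=O(mL)$, and then $a\gamma\cdot C\gamma u\to0$. \qed

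\subsection{Proof of Theorem \ref{cap}}
In this proof put $L=(\alpha-1)\log T$ and $d=T/L^7$. For $\theta=sL/T$ with $s\in[1/2,2]$, let
\[
h_0=\frac{\oF(T)}{\eta\,\E Y}\Big(\frac\alpha{\theta T}\Big)^{i-1}.
\]
By $(\mathcal A)$, $h(T-z/\theta)/h_0\to z^{i-1}$ for each $z>0$. This ratio is at most $\kappa z^{i-1}$ for $z\le\theta T/2$, and at most $L^\kappa$ for $\theta T/2<z<\theta(T-d)$. So, when $B$ is tilted by $\theta$, the density of $\theta(T-B)$ is bounded by $\kappa e^{-z/2}$ and tends to that of $\Gamma_i$. Moreover $\hat h(\theta)\sim h_0e^{\theta T}/\theta=e^{(s-1+o(1))L}$.

For some $\eps>0$, the quantities $p$, $k(\theta)$ and $k'(\theta)/T$ are $O(T^{-\eps})$. By \eqref{q}, $\gamma T\sim L$ and $q=1+O(T^{-\eps})$. The tilted $B$ is regular with $\sigma_B^2\sim i/\gamma^2$, and \eqref{mom} gives $\mu=1/(qC\gamma)\sim T$ and $\varsigma^2\sim i/\gamma^2$. Proposition \ref{theta} applies with $v\sim iC^3\gamma u\sim iu/(TL^2)$. When $v$ is bounded we have $u/\mu=C\gamma u+o(1)$, and when $v\to\infty$ both theta factors tend to one. \qed

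\subsection{Proofs of the corollaries}
Let $\eta$ be fixed, $\tau>1$ and $u/m\to\nu\in(0,\infty)$. By \eqref{logH}, for each $j\geq1$,
\[
-\frac{\log A_j(u)}{L}\to\Phi_j(\nu):=j+\frac{\nu^\tau j^{1-\tau}}{\tau-1},
\]
and $\Phi_j(\nu)<\Phi_{j+1}(\nu)$ exactly when $\nu<\nu_j$. Large $j$ are controlled by \eqref{cher} with $s=0$. So Theorem \ref{main}(b) gives
\begin{equation}\label{rate}
-\frac{\log\psi(u)}L\to\min_{j\ge1}\Phi_j(\nu).
\end{equation}

\begin{proof}[Proof of Corollary \ref{range}]
The equivalences in (a) and (b) follow from these remarks and from the case $u=o(m)$ treated above. Two ladder heights exceed $u/2$ with probability $\{H(u/2)/(1+H(u/2))\}^2$. Hence, by \eqref{logH},
\[
\log(\psi(u)/H(u))\ge(1-2^{1-\tau})V(u)-L-O(\log V(u)),
\]
which tends to infinity if $\liminf u/m>\nu_1$.

In (b), \eqref{term} shows that $\Prob(J=j\mid M>u)\to1$. After tilting by $V'(y)$ with $y=u/j$, a large height differs from $y$ by more than $\delta y$ with probability $O(e^{-\delta y/\sigma})$. By Lemma \ref{lap}(i), this event contributes $O(\sqrt Le^{-\delta y/\sigma})A_j(u)=o(\psi(u))$ to the $j$th term of \eqref{dec}, for each $\delta>0$.

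Sufficiency in (c) follows from Theorem \ref{main}(c). Conversely, suppose that $u\le KmL$ along a subsequence. Let $x$ be the first multiple of $1/(C\gamma)$ above $KmL$. Then $\psi(x)/(Ce^{-\gamma x})\to\vartheta(0,K/\tau)>1$. The same argument applies to Theorem \ref{cap}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{capital}]
For $\tau\le1$ the maximum is attained at $j=1$, and the claim follows from Theorem \ref{main}(a) and \eqref{logH}. For $\tau>1$ the limit in \eqref{rate} is continuous and strictly increasing in $\nu$. It equals $r$ at $\nu=\max_{1\le j<r}\{(\tau-1)j^{\tau-1}(r-j)\}^{1/\tau}$. Since $\psi$ is monotone and $-\log\eps\sim rL$, we get $u_\eps\sim\nu m$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{crit}]
We have $a\sim\E Y^2/(2\eta\E Y)$. If $\eta T\to0$, then $a/T\to\infty$ and Theorem \ref{all}(d) applies. If $1/\kappa\le\eta T$ and $\eta=O(\eta_c)$, then $L\sim(\alpha-2)\log T$ and $\omega\sim\eta_c/\eta$. If $\eta/\eta_c\to\infty$, then $L\asymp\log T$ and $\omega\to0$. The first assertion therefore follows from Theorem \ref{all}(d). Under the hypothesis of the second, $\limsup\omega<1$, so $q$ is bounded away from zero and $C\to0$ by \eqref{C}. The function $e^{\gamma u}\psi(u)$ equals $1/(1+\eta)$ at $u=0$ and tends to $C$ as $u\to\infty$. It is thus uniformly equivalent neither to $1$ nor to $C$.
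\end{proof}

\end{document}
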